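\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rt}{\tilde{\boldsymbol R}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Throughput Optimality for Iterative Maximum Differential Backlog Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xi and Yeh showed that the Maximum Differential Backlog (MDB) policy stays throughput optimal when its rates are computed iteratively while the queues are being served. Their theorem assumes a compact convex rate region, i.i.d.\ arrivals with finite second moments, and iterations that never lower the MDB objective and reach its maximum by the end of each slot. We prove this theorem, under the same assumptions, by expanding one square. The Lyapunov function is the squared norm of the backlog vector minus the current rate vector. Up to a constant, its drift obeys the same bound as in the classical proof for instantaneous MDB, so the effect of outdated queue information never has to be estimated. The proof also bounds the time-averaged mean backlog. After a rescaling, it covers ascent algorithms that close only a fixed fraction of the optimality gap in each slot.
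\end{abstract}

\section{Introduction}

A controller for a multi-hop wireless network has to choose routes and transmission rates in the face of interference and random traffic. Tassiulas and Ephremides~\cite{TE92} found a rule that does so without knowing the traffic statistics. Their Maximum Differential Backlog (MDB) policy maximizes a backlog-weighted sum of link rates, and it stabilizes the queues for all arrival rates in the interior of the stability region. Neely, Modiano and Rohrs~\cite{NMR03} carried the policy over to power-controlled networks.

When links interfere, this maximization takes time, and its answer is out of date on arrival. Xi and Yeh~\cite{XY06} studied an implementation in which a distributed ascent algorithm runs throughout each slot, serves the queues at its current iterate, and reaches the optimum only when the slot ends. Their main theorem~\cite[Theorem~4]{XY06} states that this \emph{iterative MDB policy with convergence time} is still throughput optimal. Earlier arguments for results of this kind follow two main lines.

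One line bounds the loss caused by outdated information. Backlogs change little in one slot, so a rate vector that was optimal for the previous queue state is nearly optimal for the present one. This estimate is then inserted into the usual quadratic drift argument. See~\cite{NMR02,SK02,ESP05,GNT06,Nee10} for delayed and approximate scheduling, and~\cite{LLS09} for a multi-slot analysis. This is the shortest earlier route to the theorem that we know.

The other line adds to the Lyapunov function a term that measures the lag. The term may be the squared change in backlog~\cite{TE96}, a power of the optimality gap~\cite{Tas98,Leo13}, or the squared tracking error~\cite{CL12}. Xi and Yeh use the first of these. They then construct a neighborhood of the current queue state geometrically, and distinguish two cases according to whether the previous state lies in it.

In this paper, we give a proof in which the lag is not measured at all. Write $\bs U[t]$ for the backlog vector and $\Rt(t)$ for the net service rate vector at the start of slot $t$. We use the Lyapunov function
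\[
\|\bs U[t]-\Rt(t)\|^2 .
\]
In its drift, the outdated rate vector cancels, and $\bs U[t]$ is paired with the rate vector that is optimal for $\bs U[t]$ itself. What remains is the classical argument for instantaneous MDB. We work in the setting of~\cite[Section~IV]{XY06}: the rate region is compact and convex, the arrivals are i.i.d.\ with finite second moments, and the iterations are monotone and converge within a slot. As in that section, the last two properties are assumptions on the optimization algorithm. The design of power control algorithms is not our subject.

Shifting a state by a pending input is a familiar device in other fields. It underlies Artstein's reduction of control systems with input delay~\cite{Art82}, and the auxiliary sequences used to analyze momentum and asynchronous gradient methods~\cite{GFJ15,MPP15,MBEW22}. Our contribution is to apply it to MDB control, where it removes the need for a separate estimate of the lag. We are not aware of an earlier proof using this Lyapunov function.

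Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} contains the whole proof of the theorem. Section~\ref{sec:partial} replaces exact convergence by a fixed fraction of progress per slot.

\section{Network Model and Throughput Optimal Control}\label{sec:model}

\subsection{Stochastic Multi-hop Network Model}

We follow~\cite{XY06}. The network is a finite directed graph. Node $i$ keeps a queue $i^k$ for each traffic type $k$ of which it is not a destination. Let $M$ be the number of queues. For vectors in $\mathbb R^M$, inequalities and the positive part $(\cdot)^+$ are taken coordinatewise. A prime denotes transposition, $|\cdot|$ and $\|\cdot\|$ are the $L^1$ and $L^2$ norms, and $\bs 1$ is the all-ones vector.

If link $(i,j)$ offers rate $R_{ij}^k(\tau)$ to type $k$ at time $\tau$, the \emph{virtual service rate} of queue $i^k$ is
\[
\tilde R_i^k(\tau)=\sum_{j}R_{ij}^k(\tau)-\sum_{m}R_{mi}^k(\tau),
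\]
which may be negative. The feasible vectors $\Rt(\tau)$ form a compact convex set $\mathcal C\subset\mathbb R^M$. We put
\[
\rho=\max_{\bs r\in\mathcal C}\|\bs r\| .
\]
Time is scaled so that slot $t$ is the interval $[t,t+1)$. Parentheses indicate an instantaneous rate, and brackets the total over a slot:
\[
\Rt[t]=\int_t^{t+1}\Rt(\tau)\,d\tau\in\mathcal C .
\]

Let $\bs U[t]$ be the backlog vector at time $t$, and let $\bs B[t]\ge\bs 0$ be the exogenous arrivals in slot $t$. The queues satisfy
\begin{equation}\label{eq:dyn}
\bs 0\le \bs U[t+1]\le\bigl(\bs U[t]-\Rt[t]+\bs B[t]\bigr)^+ .
\end{equation}
The vectors $\bs B[t]$ are i.i.d., with
\[
\E\bs B[t]=\bs a,\qquad \E\|\bs B[t]\|^2=b<\infty .
\]
Each $\bs B[t]$ is independent of the history $\mathcal F_t$ up to time $t$, which includes $\bs U[t]$ and $\Rt(t)$. The initial values $\bs U[0]\ge\bs 0$ and $\Rt(0)\in\mathcal C$ are fixed and arbitrary.

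\subsection{Stability and the MDB Policy}

\begin{definition}[\cite{NMR03}]\label{def:stable}
Put
\[
g_i^k(\xi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P\bigl[U_i^k[t]>\xi\bigr].
\]
Queue $i^k$ is \emph{stable} if $g_i^k(\xi)\to0$ as $\xi\to\infty$.
\end{definition}

As in~\cite{XY06}, a policy is \emph{throughput optimal} if it makes every queue stable whenever $\bs a\in\operatorname{int}\mathcal C$. For such an $\bs a$, fix $\varepsilon>0$ with $\bs a+\varepsilon\bs 1\in\mathcal C$. Then
\begin{equation}\label{eq:slack}
\max_{\bs r\in\mathcal C}\bs u'\bs r\ \ge\ \bs u'\bs a+\varepsilon|\bs u|
\qquad\text{for all }\bs u\ge\bs 0 .
\end{equation}

Taking backlogs at destinations to be zero, we have
\[
\bs U[t]'\Rt(\tau)=\sum_{i,j,k}R_{ij}^k(\tau)\bigl(U_i^k[t]-U_j^k[t]\bigr).
\]
Maximizing the differential backlog objective in slot $t$ therefore means maximizing $\bs U[t]'\bs r$ over $\bs r\in\mathcal C$. The instantaneous MDB policy applies a maximizer for the whole slot.

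\section{Throughput Optimality of the Iterative MDB Policy}\label{sec:main}

\subsection{Transient Rates}

The iterative policy samples $\bs U[t]$ at time $t$. It then runs an ascent algorithm on the objective $\bs U[t]'\bs r$, starting from the rate vector $\Rt(t)$ left by the previous slot. The slot length is the convergence time of the algorithm, which may be any finite duration before rescaling. The objective does not decrease during the slot, and it is maximal at the end. Hence
\begin{align}
\bs U[t]'\Rt[t]&\ \ge\ \bs U[t]'\Rt(t), \label{eq:ascent}\\
\bs U[t]'\Rt(t+1)&\ =\ \max_{\bs r\in\mathcal C}\bs U[t]'\bs r . \label{eq:conv}
\end{align}
These are the two properties of the policy on which~\cite[Section~IV]{XY06} rests, and we use no others. Ties in~\eqref{eq:conv} may be broken in any way.

\subsection{Lyapunov Drift}

The rate vector $\Rt(t)$ can be viewed as service to which the network is already committed. We measure the backlog net of this service:
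\[
V[t]=\|\bs U[t]-\Rt(t)\|^2 .
\]

\begin{lemma}\label{lem:drift}
Under~\eqref{eq:dyn} and~\eqref{eq:ascent}, on every sample path,
\begin{align*}
V[t+1]-V[t]\le{}& 2\bs U[t]'\bigl(\bs B[t]-\Rt(t+1)\bigr)\\
&+2\|\bs B[t]\|^2+9\rho^2 .
\end{align*}
\end{lemma}

\textit{Proof:} Write $\bs u=\bs U[t]$, $\bs B=\bs B[t]$, $\bs s=\Rt(t+1)$ and $\bs x=\bs u-\Rt[t]+\bs B$. By~\eqref{eq:dyn}, the $m$th coordinate of $\bs U[t+1]$ lies between $0$ and $x_m$. Its distance from $s_m$ is at most that of one of these two endpoints, so
\begin{equation}\label{eq:endpoint}
\|\bs U[t+1]-\bs s\|^2\le\|\bs x-\bs s\|^2+\|\bs s\|^2 .
\end{equation}
Expanding the square gives
\begin{align*}
V[t+1]\le{}&\bigl(\|\bs u\|^2-2\bs u'\Rt[t]\bigr)+2\bs u'(\bs B-\bs s)\\
&+\|\bs B-\Rt[t]-\bs s\|^2+\|\bs s\|^2 .
\end{align*}
By~\eqref{eq:ascent}, the first bracket is at most $\|\bs u\|^2-2\bs u'\Rt(t)\le V[t]$. The second line is at most $(\|\bs B\|+2\rho)^2+\rho^2\le2\|\bs B\|^2+9\rho^2$. \qed

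\medskip
The rate vector in Lemma~\ref{lem:drift} is the one that the instantaneous policy would have applied in slot $t$. The theorem of Xi and Yeh now follows by the usual summation of the drift~\cite{NMR03,GNT06}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, every policy satisfying~\eqref{eq:ascent} and~\eqref{eq:conv} is throughput optimal. More precisely, if $\bs a+\varepsilon\bs 1\in\mathcal C$ with $\varepsilon>0$, and $\lambda=2b+9\rho^2$, then for every $n\ge1$,
\begin{equation}\label{eq:bound}
\frac1n\sum_{t=0}^{n-1}\E|\bs U[t]|\le\frac{\lambda}{2\varepsilon}+\frac{V[0]}{2\varepsilon n}.
\end{equation}
\end{theorem}

\textit{Proof:} By~\eqref{eq:dyn}, $\bs U[t+1]\le\bs U[t]+\bs B[t]+\rho\bs 1$, so every $\E V[t]$ is finite. By~\eqref{eq:conv} and~\eqref{eq:slack},
\[
\bs U[t]'\Rt(t+1)\ge\bs U[t]'\bs a+\varepsilon|\bs U[t]| .
\]
Since $\bs B[t]$ is independent of $\mathcal F_t$, Lemma~\ref{lem:drift} gives
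\begin{equation}\label{eq:foster}
\E\bigl[V[t+1]-V[t]\,\big|\,\mathcal F_t\bigr]\le\lambda-2\varepsilon|\bs U[t]| .
\end{equation}
Take expectations, sum over $0\le t<n$, and use $V[n]\ge0$ to obtain~\eqref{eq:bound}. Markov's inequality then yields $g_i^k(\xi)\le\lambda/(2\varepsilon\xi)$ for every queue, and this tends to zero as $\xi\to\infty$. \qed

\subsection{Comparison with Earlier Arguments}

It is instructive to see what the first line of argument in the Introduction requires in this model. Put $\bs\Delta=\bs U[t]-\bs U[t-1]$ and apply~\eqref{eq:conv} in slots $t-1$ and $t$. One changes the weights from $\bs U[t]$ to $\bs U[t-1]$, uses optimality, and changes them back:
\begin{align*}
\bs U[t]'\Rt(t)&\ge\bs U[t-1]'\Rt(t)-\rho\|\bs\Delta\|\\
&\ge\bs U[t-1]'\Rt(t+1)-\rho\|\bs\Delta\|\\
&\ge\bs U[t]'\Rt(t+1)-2\rho\|\bs\Delta\| .
\end{align*}
Next one bounds $\E\|\bs\Delta\|$. The direct way to do so uses a limit on how fast queues can drain, which holds physically but is not part of~\eqref{eq:dyn}. Finally, one expands $\|\bs U[t+1]\|^2$, uses~\eqref{eq:ascent}, inserts both estimates, and sums the drift.

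Our proof keeps only the expansion and the summation. The comparison of weights, the bound on $\bs\Delta$ and the limit on draining are all unnecessary, because $\bs U[t-1]$ never appears.

Compared with~\cite{XY06}, we also dispense with the geometric construction, the case distinction and the recurrence criterion for Markov chains. Accordingly, we do not need the assumptions made there that different queues have independent arrivals and that $\mathbb P[B_i^k[t]=0]>0$. A drift condition of Foster's type is still available: by~\eqref{eq:foster}, the drift is at most $-1$ whenever $(\bs U[t],\Rt(t))$ lies outside the compact set $\{\bs u\ge\bs 0:|\bs u|\le(\lambda+1)/(2\varepsilon)\}\times\mathcal C$.

\section{Iterative MDB with Partial Convergence}\label{sec:partial}

Xi and Yeh point out that exact convergence within a slot is an idealization. Suppose instead that, for some fixed $\delta\in(0,1]$, each slot closes at least a fraction $\delta$ of the optimality gap in expectation:
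\begin{multline}\label{eq:partial}
\E\bigl[\bs U[t]'\bigl(\Rt(t+1)-\Rt(t)\bigr)\,\big|\,\mathcal F_t\bigr]\\
\ge\delta\Bigl(\max_{\bs r\in\mathcal C}\bs U[t]'\bs r-\bs U[t]'\Rt(t)\Bigr).
\end{multline}
It then suffices to shift the backlog by $\Rt(t)/\delta$ in place of $\Rt(t)$.

\begin{theorem}\label{thm:partial}
In the model of Section~\ref{sec:model}, every policy satisfying~\eqref{eq:ascent} and~\eqref{eq:partial} is throughput optimal. If $\bs a+\varepsilon\bs 1\in\mathcal C$ with $\varepsilon>0$, then
\[
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E|\bs U[t]|\le\frac{2b+9\rho^2/\delta^2}{2\varepsilon}.
\]
\end{theorem}

The calculation is given in the Appendix. One example is the pick-and-compare rule, whose throughput optimality is due to Tassiulas~\cite{Tas98}. That rule draws a candidate which is optimal with conditional probability at least $\delta$, and serves the slot with the better of the candidate and the previous rate vector. The objective never decreases, and the whole gap is closed with probability at least $\delta$, so~\eqref{eq:ascent} and~\eqref{eq:partial} hold. We do not claim that the power control algorithms of~\cite{XY06} satisfy~\eqref{eq:partial} with a uniform $\delta$.

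\section{Conclusion}

We have reproved the theorem of Xi and Yeh on the iterative MDB policy with convergence time, for compact convex rate regions, i.i.d.\ arrivals with finite second moments, and monotone iterations that converge within a slot. Once the backlog is measured net of the service already committed, the proof has the same steps as the proof for instantaneous MDB. Enlarging the shift handles monotone iterations that close a fixed fraction of the gap per slot.

\appendix[Proof of Theorem~\ref{thm:partial}]

Let $V_\delta[t]=\|\bs U[t]-\Rt(t)/\delta\|^2$. Keep the notation from the proof of Lemma~\ref{lem:drift}, and put $\bs p=\Rt(t)$. Inequality~\eqref{eq:endpoint} holds with any vector in place of $\bs s$. Applying it to $\bs s/\delta$ and expanding gives
\begin{align*}
V_\delta[t+1]\le{}&\|\bs u\|^2+2\bs u'\bigl(\bs B-\Rt[t]-\bs s/\delta\bigr)\\
&+\|\bs B-\Rt[t]-\bs s/\delta\|^2+\|\bs s/\delta\|^2 .
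\end{align*}
Since $\delta\le1$, the second line is at most $2\|\bs B\|^2+9\rho^2/\delta^2$. We also have $\|\bs u\|^2\le V_\delta[t]+2\bs u'\bs p/\delta$, and $\bs u'\Rt[t]\ge\bs u'\bs p$ by~\eqref{eq:ascent}. Therefore
\begin{align*}
V_\delta[t+1]-V_\delta[t]\le{}&2\bs u'\bs B-2\bs u'\Bigl(\bs p+\frac{\bs s-\bs p}{\delta}\Bigr)\\
&+2\|\bs B\|^2+9\rho^2/\delta^2 .
\end{align*}
By~\eqref{eq:partial} and~\eqref{eq:slack},
\[
\E\Bigl[\bs u'\Bigl(\bs p+\frac{\bs s-\bs p}{\delta}\Bigr)\Bigm|\mathcal F_t\Bigr]\ge\bs u'\bs a+\varepsilon|\bs u| .
\]
Thus~\eqref{eq:foster} holds for $V_\delta$ with $\lambda=2b+9\rho^2/\delta^2$. Summation and Markov's inequality finish the proof as in Theorem~\ref{thm:main}. \qed

\end{document}
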